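# Convex Risk Minimization at the Variance Limit: Optimal Rates for Incomplete $U$-statistics in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled risk estimates, such as incomplete $U$-statistics, are compared through their variance. Yet the dimension-free guarantees known for nonsmooth learning do not improve when this variance is reduced. We determine what a reduction of variance achieves for convex losses. Consider a $G$-Lipschitz problem of radius $D$ and an arbitrary sampling scheme whose gradient has standard deviation at most $s$. We prove that the minimax excess risk given $R$ independent draws is of order $D\,s^{1-2^{-R}}G^{2^{-R}}$, for every fixed $R$. One draw therefore loses a square root, and about $\log_2\log_2(G/s)$ draws are necessary and sufficient to reach the level $Ds$. In particular, the sample complexity of stochastic convex optimization is $\Theta(s^2D^2/\varepsilon^2+\log\log(G/s))$. For risks estimated by $U$-statistics of any degree, we then find the minimax rate as a joint function of the sample size, the number of tuples, the buffer size and the number of gradient evaluations. A restarted one-pass gradient method attains it, and also attains fast rates with the optimal number of tuples. The usual stochastic gradient descent on the whole sample does not, whatever its step sizes.

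## 1 Introduction

In ranking, metric learning and related tasks, the loss involves $d$ observations at a time, and the natural estimate of the risk is a $U$-statistic. Reusing each observation in many tuples lowers the variance, at the cost of a sum with order $n^d$ terms. Clémençon, Bellet and Colin (2015) proposed to learn from the incomplete $U$-statistics of Blom (1976), which retain only $B$ random tuples. They proved that $B=O(n)$ preserves the usual learning rate over VC classes, and that $B=O(n^{2/(2-\alpha)})$ preserves the fast rate $n^{-1/(2-\alpha)}$ over finite classes of ranking rules. They also considered general survey designs, and recommended incomplete $U$-statistics for stochastic gradient descent (SGD) on the grounds of their small variance.

Behind this program lies the expectation that a risk can be minimized about as accurately as it can be estimated at one point. Under complexity assumptions, uniform deviation bounds connect the two tasks. For convex losses in high dimension, uniform convergence fails (Shalev-Shwartz et al., 2009; Feldman, 2016). The stability arguments that replace it are governed by the Lipschitz constant. For nonsmooth losses they give the rate $1/\sqrt n$, which a single pass over $\lfloor n/d\rfloor$ disjoint tuples already achieves. They leave open whether reusing observations, or any other reduction of variance, can help.

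This paper answers that question for arbitrary sampling schemes. A small variance $s^2$ does not suffice by itself: from one draw of the risk estimate, no procedure can guarantee an excess risk of smaller order than $s^{1/2}$. Two independent draws give $s^{3/4}$, three give $s^{7/8}$, and so on, and all these exponents are optimal. A doubly logarithmic number of independent draws thus converts the whole reduction of variance into accuracy. Incomplete $U$-statistics built on disjoint subsamples are independent, so they meet this requirement at the cost of a constant factor. This leads to the minimax rate for convex $U$-statistic risks under simultaneous constraints on data, memory and computation.

Section 2 sets the notation, gives examples and reviews earlier bounds. Section 3 treats arbitrary risk estimates and contains the main theorem. Section 4 turns to incomplete $U$-statistics, fast rates and the limits of ordinary SGD. Section 5 concludes, and the proofs are in the Appendix.

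## 2 Background and Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{Var}(Z)=\mathbb E\|Z-\mathbb EZ\|^2$ for a random vector $Z$. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$ and may change from line to line.

### 2.1 Convex $U$-Statistics: Definitions and Variance

Let $\Theta\subset\mathbb R^q$ be closed and convex, with $q$ arbitrary, and let $X_1,X_2,\dots$ be i.i.d. The kernel $H(\theta;x_1,\dots,x_d)$ is convex in $\theta$, symmetric in the observations and integrable. We fix a measurable, symmetric choice of subgradient $\nabla H$ and set
$$L(\theta)=\mathbb E\,H(\theta;X_1,\dots,X_d),\qquad \nabla L(\theta)=\mathbb E\,\nabla H(\theta;X_1,\dots,X_d).$$
Then $\nabla L(\theta)$ is a subgradient of $L$ at $\theta$.

**Assumption 1.** The risk $L$ has a minimizer $\theta^*$ on $\Theta$ within distance $D$ of a known point $\theta_0\in\Theta$, and $\mathbb E\sup_\theta\|\nabla H(\theta;X_1,\dots,X_d)\|^2\le G^2$.

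In particular, $L$ is $G$-Lipschitz. The excess risk is $\mathcal E(\theta)=L(\theta)-L(\theta^*)$. For $1\le k\le d$, put
$$\zeta_k(\theta)=\mathrm{Var}\big(\mathbb E[\nabla H(\theta;X_1,\dots,X_d)\mid X_1,\dots,X_k]\big).$$
We have $\zeta_1\le\dots\le\zeta_d\le G^2$, and $\zeta_1$ governs the variance of the Hájek projection.

Let $U_m(\theta)$ be the average of $H(\theta;X_I)$ over all $d$-subsets $I$ of $m$ observations. Let $\widetilde U_{m,b}(\theta)$ be the average over $b$ such subsets, drawn uniformly with replacement. The classical variance formulas (Hoeffding, 1948; Blom, 1976), summed over coordinates, give
$$\mathrm{Var}(\nabla\widetilde U_{m,b})\le \mathrm{Var}(\nabla U_m)+\frac{\zeta_d}{b},\qquad \mathrm{Var}(\nabla U_m)=\sum_{k=1}^d\mathbb P\{|I\cap I'|=k\}\,\zeta_k\le\min\Big\{\zeta_d,\;C_d\sum_{k=1}^d\frac{\zeta_k}{m^k}\Big\}, \tag{1}$$
where $I$ and $I'$ are independent uniform $d$-subsets.

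**Remark 1 (Labelled tuples).** Our upper bounds use only Assumption 1, the bounds (1) and the independence of disjoint subsamples. They remain valid when each tuple carries its own independent noise, with $\zeta_d$ then denoting the total variance.

### 2.2 Motivating Examples

Reusing observations can pay off when $\zeta_1$ is much smaller than $G^2$. Here are two such situations.

*Metric learning with many classes.* Suppose that there are $M$ equally likely classes. Pairs from the same class incur a convex $1$-Lipschitz loss, which is multiplied by $M$ to compensate for their rarity. One can take $G^2=M$, whereas $\zeta_1\le1$.

*Similarity learning from noisy pairs.* Suppose that the pairs have labels $Y_{ij}$ that are conditionally independent given the observations, and that the loss is $\ell(Y_{ij},\langle\theta,\Phi(X_i,X_j)\rangle)$ with $\|\Phi\|\le1$. Take a well-specified logistic model, or a well-specified median regression model with bounded conditional density. Then $h_x(\theta)=\mathbb E[H\mid X_1=x]$ has a $\kappa$-Lipschitz gradient for some $\kappa$, and is minimized over $\mathbb R^q$ at $\theta^*$ for every $x$. Hence $\|\nabla h_x(\theta)\|^2\le2\kappa(h_x(\theta)-h_x(\theta^*))$, and
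$$\zeta_1(\theta)\le2\kappa\,\mathcal E(\theta). \tag{2}$$
The label noise, on the other hand, prevents $\zeta_2(\theta^*)$ from vanishing.

### 2.3 Earlier Rate Bounds

The small variance of the Hájek projection yields fast rates over VC classes; see Clémençon, Lugosi and Vayatis (2008) and, for labelled pairs, Papa, Bellet and Clémençon (2016). Variance-sensitive results for incomplete $U$-statistics with one kernel or finitely many are given by Maurer (2022) and Chen and Kato (2019). Survey designs on pairs are studied by Davy, Clémençon and Laclau (2026). Papa, Clémençon and Bellet (2015) analyze SGD with incomplete $U$-statistics and pass to the true risk by uniform convergence. Kar et al. (2013) treat finite buffers through Rademacher complexities.

Without complexity assumptions, the bounds for nonsmooth convex pairwise losses are of order $1/\sqrt n$ and involve $G$ rather than $\zeta_1$ (Lei, Ledent and Kloft, 2020; Lei, Liu and Ying, 2021; Yang et al., 2021). For independent terms, the variance is known to govern the leading term when the risk is smooth (Lan, 2012).

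Our upper bounds build on two existing ideas. One is the comparison of empirical and population gradient trajectories (Amir, Livni and Srebro, 2022). The other is localization by restarts, which was developed for private optimization (Feldman, Koren and Talwar, 2020; Asi, Liu and Tian, 2024). We combine them for dependent terms and for streams of blocks, with a doubly exponential schedule of the kind used in batched bandits (Perchet et al., 2016). To our knowledge, the resulting rates are new, as is the construction showing that every restart is needed.

## 3 Learning from Independent Risk Estimates

In this section, $L$ is any convex risk with a minimizer within distance $D$ of $\theta_0$.

**Definition 1 (Risk estimate).** A risk estimate is a random function $f$ with $\mathbb Ef=L$ that is a finite convex combination of convex *terms*, each equipped with a measurable choice of subgradient. We require that a term $\varphi$, drawn according to the weights of $f$, satisfy $\mathbb E\sup_\theta\|\nabla\varphi(\theta)\|^2\le G^2$. We write $\nabla L=\mathbb E\nabla f$ and call $v(\theta)=\mathrm{Var}(\nabla f(\theta))$ the *variance function*.

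Nothing is assumed about the dependence between the terms, and there may be only one term. Complete and incomplete $U$-statistics are examples. So are Horvitz–Thompson estimates, after rescaling their terms, and randomized quasi-Monte Carlo averages.

### 3.1 Restarted Gradient Descent

A *stage* with parameters $(K,\tau,\eta)$ starts from a point $\theta_1\in\Theta$ and processes $K$ independent risk estimates in turn. On each of them it makes $\tau$ steps
$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\nabla\varphi_t(\theta_t)\big).$$
Here $\Pi_\Theta$ is the projection onto $\Theta$, and $\varphi_t$ is a term of the current estimate, drawn afresh according to its weights. The stage returns the average of $\theta_1,\dots,\theta_T$, where $T=K\tau$.

The iterates may overfit. However, they stay close to the exact iterates, defined by $p_1=\theta_1$ and $p_{t+1}=\Pi_\Theta(p_t-\eta\nabla L(p_t))$.

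**Lemma 1 (Tracking).** Let $\theta_1$ be deterministic. Suppose that either (i) $K=1$ and $V=T^{-1}\sum_{t\le T}v(p_t)$, or (ii) $K$ is arbitrary and $v\le V$ on $\Theta$. Then, for all $t\le T$,
$$\mathbb E\|\theta_t-p_t\|^2\le\eta^2T^2\Big(\frac{4V}{K}+\frac{8G^2}{T}\Big).$$

*Restarted SGD* runs $R$ stages, with parameters $(K_j,\tau_j,\eta_j)$ and lengths $T_j=K_j\tau_j$. Stage $j$ starts at the output $\widehat\theta_{j-1}$ of the preceding stage, with $\widehat\theta_0=\theta_0$. Its risk estimates are independent of everything used before.

**Proposition 1 (Rate bound).** Let $\gamma\ge0$, $\nu>0$ and $y\in(0,1]$, and put $\varepsilon=12\cdot4^\gamma D\nu/y$. Suppose that the variance function at stage $j$ is at most $V_j(\mathcal E(\theta))$, where either $V_j$ is constant, or $K_j=1$ and $V_j$ is concave and nondecreasing. Suppose also that
$$\frac{V_j(\varepsilon)}{K_j}+\frac{G^2}{T_j}\le4^{\gamma j}\nu^2,\qquad1\le j\le R. \tag{3}$$
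With the step sizes $\eta_j=Dy^{2^j-1}/(3\cdot2^{(1+2\gamma)j}\nu T_j)$, we have
$$\mathbb E\,\mathcal E(\widehat\theta_R)\le\varepsilon+DG\,y^{2^R-1}.$$

Each stage ends near a point of small excess risk, and each restart roughly squares the relative distance to such a point. Condition (3) lets the later stages be much noisier than the first, so they are cheap. To share an integer budget $N\ge2R$ among the stages, we shall use
$$N_j=\big\lfloor N\max\{2^{-j-1},1/(2R)\}\big\rfloor,\quad\text{so that}\quad\sum_{j\le R}N_j\le N,\qquad N_j\ge\max\{2^{-j-2}N,\lfloor N/(2R)\rfloor\}. \tag{4}$$

### 3.2 The Optimal Rate for a Given Number of Draws

Let $\mathfrak M_R(s)$ be the minimax expected excess risk over all dimensions and all risk estimates with $v\le s^2$. The infimum is over all randomized procedures that observe $R$ independent copies of $f$ *in their entirety*, with no limit on computation.

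**Theorem 1 (Minimax rate from $R$ draws).** For all $R\ge1$ and $0<s\le G$,
$$\frac{1}{16\sqrt R}\;D\,s^{1-2^{-R}}G^{2^{-R}}\;\le\;\mathfrak M_R(s)\;\le\;18\,D\,s^{1-2^{-R}}G^{2^{-R}}.$$

The lower bound rests on a family of functions, any $R$ of which are constant along a common direction. The data cannot distinguish the true risk from its mirror image in that direction, and no point is good for both. The coordinates are indexed by sets of at most $R$ observations, as in a Hoeffding decomposition, and each order defeats one more draw.

When $f$ is the loss on a single observation, the number of draws is the sample size. We obtain the sample complexity of stochastic convex optimization under a variance constraint.

**Corollary 1 (Sample complexity).** Let $0<s\le G$ and $0<\varepsilon\le sD$. Up to universal constant factors, the least $n$ such that $\mathfrak M_n(s)\le\varepsilon$ is
$$\frac{s^2D^2}{\varepsilon^2}+\log_2\log_2\frac{4G}{s}.$$

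The classical bound is $G^2D^2/\varepsilon^2$. Corollary 1 shows that the Lipschitz constant costs only an additive, doubly logarithmic number of observations. This cost cannot be removed: bounded gradient variance alone gives no dimension-free guarantee at any sample size.

**Remark 2 (Other variance reduction methods).** Suppose that a scheme with $b$ terms has variance at most $s^2b^{-2\gamma}$ for every $b$. Share $B$ terms among $R=\lceil\log_2\log_2(4+GB^\gamma/s)\rceil$ stages according to (4), and take $K_j=1$, $y=1/2$ and $T_j$ large. If $B\ge2R$, Proposition 1 gives an excess risk $O(DsB^{-\gamma})$, with a constant depending only on $\gamma$. Any polynomial rate for integrating the gradient at a fixed point is therefore also a learning rate.

### 3.3 Survey Sampling Schemes

The variance of a Horvitz–Thompson estimate depends on the design only through its first and second order inclusion probabilities. These probabilities do not determine the learning rate. Indeed, the square root lost in Theorem 1 for $R=1$ is lost by a classical balanced design.

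**Proposition 2 (Equal variances, different rates).** Let $B-1$ be a prime power and $N=B^2-B+1$. There is a design selecting $B$ units out of $N$ with the following properties.

1. Its first and second order inclusion probabilities are those of uniform sampling without replacement.
2. For every procedure that observes the selected units, there is a population of $N$ convex $1$-Lipschitz functions, whose average $L$ has a minimizer in the unit ball, for which $\mathbb E\,\mathcal E(\widehat\theta)\ge B^{-1/4}/12$.

By contrast, a uniform sample without replacement can simulate $B$ independent draws. One pass of SGD then achieves $B^{-1/2}$.

## 4 Application to SGD with Incomplete $U$-Statistics

We return to the setting of Section 2.1 and account for four resources. An *$(n,m,B,T)$-procedure* reads $X_1,\dots,X_n$ in order and holds at most $m$ of them in a buffer. A discarded observation cannot be reloaded. The procedure accesses the kernel through an oracle, which returns $H(\theta;X_I)$ and $\nabla H(\theta;X_I)$ for a chosen $\theta$ and a chosen $d$-subset $I$ of the buffer. It makes at most $T$ calls, on at most $B$ distinct tuples. It may be randomized and adaptive, and its other computations and storage are unrestricted.

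### 4.1 The Minimax Rate

Fix $0\le\sigma_1\le\dots\le\sigma_d\le G$ and $d\le m\le n$, and define
$$r=\sum_{k=1}^d\frac{\sigma_k}{\sqrt{n\,m^{k-1}}}+\frac{\sigma_d}{\sqrt B}+\frac{G}{\sqrt T},\qquad R=\big\lceil\log_2\log_2(4+G/r)\big\rceil.$$

**Theorem 2 (Minimax rate for $U$-statistic risks).** Suppose that $\min\{n/d,B,T\}\ge2R$. Consider all problems, in all dimensions, that satisfy Assumption 1 and $\sup_\theta\zeta_k(\theta)\le\sigma_k^2$ for $1\le k\le d$. Then
$$c_d\,Dr\;\le\;\inf_{(n,m,B,T)\text{-procedures}}\ \sup_{\text{problems}}\ \mathbb E\,\mathcal E(\widehat\theta)\;\le\;C_d\,Dr.$$
The upper bound is attained by restarted SGD, with incomplete $U$-statistics on consecutive disjoint blocks as risk estimates.

When $m=n$ and $T$ is large, $r^2$ is of the order of the variance bound (1). Blom's formula for one gradient thus gives the minimax rate of the whole learning problem. Some condition of the type $n\ge2R$ is unavoidable, by Theorem 1.

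For pairs with $\sigma_1>0$ and $n\ge\sigma_2^2/\sigma_1^2$, the best accuracy is $D\sigma_1/\sqrt n$. Up to constants, the resources necessary and sufficient to reach it are
$$m=\frac{\sigma_2^2}{\sigma_1^2},\qquad B=n\,\frac{\sigma_2^2}{\sigma_1^2},\qquad T=n\,\frac{G^2}{\sigma_1^2}.$$
At the other extreme, if $\sigma_1=\dots=\sigma_{d-1}=0$, the best accuracy is $D\sigma_dn^{-d/2}$. The $\binom nd$ dependent tuples are then worth as much as the same number of independent ones.

### 4.2 Fast Rates

The next condition is the counterpart, for gradients, of the noise condition of Clémençon, Lugosi and Vayatis (2008).

**Assumption 2.** There are $c\ge1$ and $\alpha\in[0,1]$ such that $\zeta_1(\theta)\le c\,\mathcal E(\theta)^\alpha$ for all $\theta\in\Theta$.

**Theorem 3 (Fast rates).** Let $n\ge d\ge2$ and $D=G=1$. Under Assumptions 1 and 2, the minimax expected excess risk of $(n,n,B,B)$-procedures is
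$$n^{-1/(2-\alpha)}+B^{-1/2},$$
up to factors depending only on $c$ and $d$.

The budget $B=n^{2/(2-\alpha)}$, which Clémençon, Bellet and Colin found sufficient for finite classes of ranking rules, is therefore both sufficient and necessary for convex kernels in arbitrary dimension. By (2) and Remark 1, the well-specified models of Section 2.2 are learned at rate $1/n$, without any margin or dimension assumption.

### 4.3 SGD Without Fresh Observations

Take $d=2$, $\Theta=\mathbb R^q$ and $\theta_0=0$. The method considered by Clémençon, Bellet and Colin is
$$\theta_t=\theta_{t-1}-\eta_t\,\widetilde g_t(\theta_{t-1}),\qquad1\le t\le T, \tag{5}$$
where $\widetilde g_t$ averages $\nabla H$ over a mini-batch of pairs drawn with replacement from the whole sample. Multi-pass gradient methods are known to overfit for pointwise losses (Amir, Koren and Livni, 2021; Vansover-Hager, Koren and Livni, 2025), through an instability identified by Bassily et al. (2020). Adapting this mechanism, we show that even a vanishing Hájek projection offers no protection.

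**Theorem 4 (Lower bound for ordinary SGD).** Fix $n\ge2$, $T\ge1$, a mini-batch size and positive step sizes. Let $\widehat\theta$ be any fixed convex combination of the iterates (5). There is a problem satisfying Assumption 1 with $D=G=1$ and $\zeta_1\equiv0$ for which
$$\mathbb E\,\mathcal E(\widehat\theta)\ge c_0\min\{(n\log n)^{-1/2},\,T^{-1/4}\},$$
where $c_0>0$ is a universal constant.

To guarantee the optimal accuracy $1/n$, the iteration (5) needs at least order $n^4$ steps. Restarted SGD needs order $n^2$. Table 1 summarizes the comparison.

| Procedure | Worst-case excess risk |
|---|---|
| An arbitrary minimizer of the complete $U$-statistic (Appendix G) | $\Omega(1)$ |
| One pass of SGD over disjoint pairs | $\Theta(n^{-1/2})$ |
| SGD on the whole sample, at most $n^2$ steps | $\Omega((n\log n)^{-1/2})$ |
| **Restarted SGD, $n^2$ steps (optimal)** | $\boldsymbol{\Theta(n^{-1})}$ |

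*Table 1: Dimension-free rates for convex pairwise losses with $D=G=1$ and $\zeta_1\equiv0$.*

## 5 Conclusion

For convex losses, the pointwise variance of a risk estimate can be turned into a dimension-free learning rate, provided that a doubly logarithmic number of independent draws is available. With fewer draws, Theorem 1 gives the exact exponent that is lost. For $U$-statistics, disjoint subsamples supply the draws, and this yields the optimal trade-off between observations, tuples, memory and gradient evaluations.

Our bounds hold in expectation and in Euclidean geometry, and the step sizes use the parameters of the class. The two sides of Theorem 1 differ by a factor of order $\sqrt R$, which affects neither the exponents nor Corollary 1. We also leave open whether a single regularized minimization of the complete $U$-statistic attains the rate of Theorem 2.

## Appendix A. Proof of Lemma 1

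Let $f$ be the estimate in use at step $t$. Set $e_t=\theta_t-p_t$ and $\xi_t=\nabla f(p_t)-\nabla L(p_t)$. The projection is $1$-Lipschitz, and convexity gives $\langle\nabla\varphi_t(\theta_t)-\nabla\varphi_t(p_t),e_t\rangle\ge0$. Hence
$$\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\langle\nabla\varphi_t(p_t)-\nabla L(p_t),e_t\rangle+\eta^2\|\nabla\varphi_t(\theta_t)-\nabla L(p_t)\|^2.$$
Given $f$ and the past, $\nabla\varphi_t(p_t)$ has mean $\nabla f(p_t)$. Therefore
$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2-2\eta\,\mathbb E\langle\xi_t,e_t\rangle+4\eta^2G^2. \tag{6}$$
Since $p_t$ is deterministic, $\mathbb E\|\xi_t\|^2=v(p_t)$.

*Case (i).* Put $M^2=\max_{t\le T}\mathbb E\|e_t\|^2$ and $S=\eta\sum_{t\le T}\sqrt{v(p_t)}$, so that $S^2\le\eta^2T^2V$. Summing (6) and using the Cauchy–Schwarz inequality, we get
$$M^2\le2SM+4\eta^2G^2T\le M^2/2+2S^2+4\eta^2G^2T.$$
Thus $M^2\le4\eta^2T^2V+8\eta^2G^2T$.

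*Case (ii).* Let $p'_t$ be the exact iterates restarted from the point at which the algorithm began to use $f$. The vector $p'_t-p_t$ is independent of $f$, and $\xi_t$ is centered. It follows that $\mathbb E\langle\xi_t,e_t\rangle=\mathbb E\langle\xi_t,\theta_t-p'_t\rangle$. Case (i), applied conditionally to these $\tau$ steps, gives
$$\mathbb E\|\theta_t-p'_t\|^2\le4\eta^2\tau^2V+8\eta^2G^2\tau.$$
Consequently,
$$-2\eta\,\mathbb E\langle\xi_t,e_t\rangle\le2\eta^2\tau V+\frac{\mathbb E\|\theta_t-p'_t\|^2}{2\tau}\le4\eta^2\tau V+4\eta^2G^2.$$
We conclude by summing (6) and using $\tau=T/K$. ∎

## Appendix B. Proof of Proposition 1

Put $\nu_j=3\cdot2^{\gamma j}\nu$ and $\rho_j=D\,2^{-(1+\gamma)j}y^{2^j-1}$. The sequence $(\rho_j)$ decreases from $\rho_0=D$, and
$$\eta_jT_j=\rho_j/\nu_j,\qquad\nu_j\rho_{j-1}^2/\rho_j=2^{-j}\varepsilon.$$
Consider the exact iterates of stage $j$, started at $\widehat\theta_{j-1}$. Let $\bar p_j$ be their average and $E_j$ the average of their excess risks. Set $\bar p_0=\theta^*$ and $E_0=0$. By convexity, $\mathcal E(\bar p_j)\le E_j$. We prove by induction that
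$$\mathbb EE_j\le(1-2^{-j})\,\varepsilon,\qquad\mathbb E\|\widehat\theta_j-\bar p_j\|^2\le\rho_j^2. \tag{7}$$
Both bounds hold for $j=0$.

For any $u\in\Theta$, the exact iterates of stage $j$ satisfy
$$\|p_{t+1}-u\|^2\le\|p_t-u\|^2-2\eta_j(L(p_t)-L(u))+\eta_j^2G^2.$$
Summing over $t$ with $u=\bar p_{j-1}$ gives
$$E_j\le E_{j-1}+\frac{\|\widehat\theta_{j-1}-\bar p_{j-1}\|^2}{2\eta_jT_j}+\frac{\eta_jG^2}{2}.$$
By (3), $G^2\le T_j\nu_j^2$, so $\eta_jG^2\le\nu_j\rho_j\le\nu_j\rho_{j-1}^2/\rho_j$. The induction hypothesis now yields $\mathbb EE_j\le\mathbb EE_{j-1}+2^{-j}\varepsilon$, which is the first part of (7).

Next, apply Lemma 1 conditionally on the earlier stages. Jensen's inequality and $\mathbb EE_j\le\varepsilon$ give
$$\mathbb E\|\widehat\theta_j-\bar p_j\|^2\le\frac{\rho_j^2}{\nu_j^2}\Big(\frac{4V_j(\varepsilon)}{K_j}+\frac{8G^2}{T_j}\Big)\le\rho_j^2.$$
This proves (7). Since $L$ is $G$-Lipschitz, $\mathbb E\,\mathcal E(\widehat\theta_R)\le\varepsilon+G\rho_R$. ∎

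## Appendix C. Proofs of Theorem 1 and Corollary 1

For the upper bound, apply Proposition 1 with $K_j=1$, $T_j\ge G^2/s^2$, $\gamma=0$, $\nu=\sqrt2\,s$ and $y=(s/G)^{2^{-R}}$. The excess risk is at most $(12\sqrt2+1)Ds/y\le18Ds/y$.

The lower bound uses the following symmetry argument.

**Lemma 2.** Let $(f_x)$ be a finite family of nonnegative convex functions on $\mathbb R^q$, with average $L$, and let $\mathcal S$ be a random sample of indices. Suppose that for every value of $\mathcal S$ there is a vector $z\ne0$ such that:

- for all $x\in\mathcal S$, both $f_x$ and $\nabla f_x$ are invariant under translation along $z$;
- $L\ge a$ on the hyperplane $z^\perp$.

For an orthogonal matrix $O$, let a procedure observe $\mathcal S$ and the functions $f_x(O\,\cdot)$, $x\in\mathcal S$, with subgradients $O^\top\nabla f_x(O\,\cdot)$. Then its output satisfies $\sup_O\mathbb E\,L(O\widehat\theta)\ge a$.

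*Proof.* Draw $O$ from the Haar measure, and condition on $\mathcal S$ and on the randomness of the procedure. Let $M$ be the reflection across $z^\perp$. The observed functions are invariant along $z$, so their subgradients are orthogonal to $z$. The matrices $O$ and $MO$ therefore produce the same observations and the same output. They also have the same law. By convexity,
$$\mathbb E\,L(O\widehat\theta)=\tfrac12\,\mathbb E\big[L(O\widehat\theta)+L(MO\widehat\theta)\big]\ge\mathbb E\,L\big(\tfrac12(O\widehat\theta+MO\widehat\theta)\big)\ge a,$$
because the midpoint lies in $z^\perp$. ∎

**The construction.** Set $\beta=(G/s)^{2^{-R}}\ge1$ and $\lambda=s\beta/(8\sqrt R)$. Define
$$g_\ell=2^{-\ell}\beta^{2^\ell-1}\quad(0\le\ell\le R),\qquad t_\ell=\sqrt R\,\frac{g_\ell}{g_{\ell+1}}=2\sqrt R\,\beta^{-2^\ell}\quad(0\le\ell<R),\qquad t_R=0.$$
The sequence $(t_\ell)$ is nonincreasing, and $\lambda g_\ell t_\ell=2^{-\ell}s/4$ for $\ell<R$. Thus
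$$\lambda\sum_{\ell=0}^Rg_\ell t_\ell\le\frac s2,\qquad\lambda\sum_{\ell=0}^Rg_\ell\le2\lambda\beta^{2^R-1}\le\frac G4. \tag{8}$$

Let $N\ge R$ be a large integer. Index the coordinates by the subsets $S$ of $\{1,\dots,N\}$ with $|S|\le R$. Take for $\Theta$ the whole space, with $\theta_0=0$ and $\theta^*=De_\emptyset$. Let $P_\ell$ be the projection onto the coordinates with $|S|\ge\ell$.

For $x\in\{1,\dots,N\}$, define the linear map $A_x$ by
$$(A_xw)_S=\begin{cases}w_S+t_{|S|}\,w_{S\cup\{x\}}&\text{if }x\notin S,\\0&\text{if }x\in S,\end{cases}$$
where the second summand is absent if $|S|=R$. The risk estimate consists of the single term
$$f_x(\theta)=\lambda\sum_{\ell=0}^Rg_\ell\,\|P_\ell A_x(\theta-\theta^*)\|,$$
with $x$ uniformly distributed. Write $\operatorname{sgn}(y)=y/\|y\|$ and $\operatorname{sgn}(0)=0$. We choose the subgradient
$$\nabla f_x(\theta)=\lambda\sum_{\ell=0}^Rg_\ell\,A_x^\top\operatorname{sgn}\big(P_\ell A_x(\theta-\theta^*)\big).$$
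The risk $L=\mathbb Ef_x$ is nonnegative and vanishes at $\theta^*$.

**The Lipschitz constant.** We have
$$(A_x^\top u)_S=u_S\ \text{ if }x\notin S,\qquad(A_x^\top u)_S=t_{|S|-1}\,u_{S\setminus\{x\}}\ \text{ if }x\in S. \tag{9}$$
Hence $\|A_x^\top u\|\le(1+t_\ell)\|u\|$ whenever $u=P_\ell u$. By (8), $\|\nabla f_x\|\le G/4+s/2\le G$.

**The variance.** Fix $\theta$ and put $w=\theta-\theta^*$. Note that $P_\ell A_x=P_\ell A_xP_\ell$. If $P_\ell w=0$, the $\ell$-th summand of $\nabla f_x(\theta)$ vanishes for every $x$. Otherwise, set
$$u=\operatorname{sgn}(P_\ell w),\qquad y_x=P_\ell A_xu,\qquad\delta_x^2=\sum_{S\ni x}u_S^2.$$
Every set $S$ has at most $R$ elements, so $\mathbb E\delta_x^2\le R/N$. The definition of $A_x$ and (9) give
$$\|y_x-u\|\le(1+t_0)\,\delta_x,\qquad\|A_x^\top u-u\|\le t_\ell+\delta_x. \tag{10}$$
Since $u$ is a unit vector, $\|\operatorname{sgn}(y_x)-u\|\le2\|y_x-u\|$. It follows that
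$$\|A_x^\top\operatorname{sgn}(y_x)-u\|\le t_\ell+3(1+t_0)^2\delta_x.$$
The vector $u$ does not depend on $x$. Minkowski's inequality and (8) therefore yield
$$\sqrt{v(\theta)}\le\frac s2+\frac{3G}{4}(1+t_0)^2\sqrt{R/N}.$$
For $N$ large enough, this is at most $s$ for all $\theta$.

Increasing $N$ if necessary, (10) also gives $\mathbb E\|y_x\|\ge1/2$. Thus, for all $\theta$,
$$L(\theta)\ge\frac\lambda2\sum_{\ell=0}^Rg_\ell\|P_\ell w\|. \tag{11}$$

**The common direction.** Given the $R$ draws, choose a set $Z$ of exactly $R$ indices containing them. Put $c_\ell=g_\ell R^{-\ell/2}$, so that $c_0=1$ and $t_\ell c_{\ell+1}=c_\ell$ for $\ell<R$. Define
$$z_S=(-1)^{|S|}c_{|S|}\ \text{ if }S\subset Z,\qquad z_S=0\ \text{ otherwise}.$$
Let $x\in Z$ and $x\notin S$. If $S\subset Z$, then $|S|<R$ and $(A_xz)_S=\pm(c_{|S|}-t_{|S|}c_{|S|+1})=0$. If $S\not\subset Z$, the summands of $(A_xz)_S$ all vanish. Hence $A_xz=0$ for every $x\in Z$, and the observed functions and subgradients are invariant along $z$.

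Now let $\theta\in z^\perp$. Then $\langle w,z\rangle=-D$. Applying the Cauchy–Schwarz inequality separately to the sets of each size, we find
$$D\le\sum_{\ell=0}^Rc_\ell\binom R\ell^{1/2}\|P_\ell w\|\le\sum_{\ell=0}^Rg_\ell\|P_\ell w\|.$$
By (11), $L\ge\lambda D/2$ on $z^\perp$. Rotations preserve $D$, $G$ and $s$, so Lemma 2 gives
$$\mathfrak M_R(s)\ge\frac{\lambda D}{2}=\frac{Ds\beta}{16\sqrt R}.$$
This proves Theorem 1. ∎

**Proof of Corollary 1.** Suppose that $\mathfrak M_n(s)\le\varepsilon\le sD$. Theorem 1 gives both $n\ge s^2D^2/(256\varepsilon^2)$ and $G/s\le(16\sqrt n)^{2^n}$. The second inequality implies $\log_2\log_2(4G/s)=O(n)$.

Conversely, take $R=\lceil\log_2\log_2(4G\sqrt n/s)\rceil$ stages. We have $n\ge2R$ once $n$ exceeds a universal multiple of $\log_2\log_2(4G/s)$. Give stage $j$ the $K_j=n_j$ draws prescribed by (4), with $\tau_j=\lceil G^2/s^2\rceil$. Then (3) holds with $\gamma=1/2$ and $\nu^2=8s^2/n$. With $y=1/2$, Proposition 1 gives an excess risk $O(Ds/\sqrt n)$. ∎

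## Appendix D. Proof of Proposition 2

Identify the units with the $N$ lines of a projective plane of order $B-1$. The design picks a uniform point and selects the $B$ lines through it. Each line is selected with probability $B/N$. Two distinct lines meet in exactly one point, so both are selected with probability $1/N=B(B-1)/(N(N-1))$. This proves the first property.

Write $\theta=(a,w)$, where $a\in\mathbb R$ and $w\in\mathbb R^N$ is indexed by the points. With $\lambda=B^{-1/4}$, attach to the line $x$ the function
$$f_x(a,w)=\frac13\Big|\lambda(a-1)+\lambda^2\sum_{u\in x}w_u\Big|+\frac13\Big(\sum_{u\notin x}w_u^2\Big)^{1/2}.$$
Subgradients are chosen through $\operatorname{sgn}$, as before. These functions are convex, nonnegative and $1$-Lipschitz, and they vanish at $(1,0)$.

We have $|\lambda^2\sum_{u\in x}w_u|\le\|w\|$. By Jensen's inequality, the average over $x$ of the square root is at least $(1-B/N)\|w\|\ge\|w\|/2$. Hence
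$$3L(a,w)\ge(\lambda|a-1|-\|w\|)_++\|w\|/2.$$

If the chosen point is $u$, all the observed functions and subgradients are invariant along $z=(-\lambda,e_u)$. On $z^\perp$ we have $\lambda|a|=|w_u|\le\|w\|$, and so
$$\lambda\le\lambda|a-1|+\|w\|\le(\lambda|a-1|-\|w\|)_++2\|w\|\le12L(a,w).$$
Lemma 2 gives the second property. ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** Split $n$, $B$ and $T$ by (4) into shares $n_j$, $B_j$ and $T'_j$. The hypothesis ensures that $n_j\ge d$ and $B_j,T'_j\ge1$. Set
$$m_j=\min\{m,n_j\},\qquad K_j=\min\{\lfloor n_j/m_j\rfloor,B_j,T'_j\},\qquad b_j=\lfloor B_j/K_j\rfloor,\qquad\tau_j=\lfloor T'_j/K_j\rfloor.$$
Stage $j$ reads $K_j$ new blocks of $m_j$ observations. On each block it makes $\tau_j$ steps on the estimate $\widetilde U_{m_j,b_j}$. All four budgets are respected. Moreover,
$$m_j\ge2^{-j-2}m,\qquad K_jb_j\ge B_j/2,\qquad T_j=K_j\tau_j\ge T'_j/2.$$

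If $K_j=\lfloor n_j/m_j\rfloor$, then (1) gives
$$\frac{\mathrm{Var}(\nabla U_{m_j})}{K_j}\le C_d\sum_{k=1}^d\frac{\sigma_k^2}{n_jm_j^{k-1}}.$$
Otherwise $K_j=\min\{B_j,T'_j\}$, and the same ratio is at most $\sigma_d^2/B_j+G^2/T'_j$. In both cases, the supremum $V_j$ of the variance function satisfies
$$\frac{V_j}{K_j}+\frac{G^2}{T_j}\le C_d\,2^{dj}r^2.$$
Apply Proposition 1 with $\gamma=d/2$, $\nu=\sqrt{C_d}\,r$ and $y=1/2$. Since $2^{2^R}\ge G/r$, the remainder $DGy^{2^R-1}$ is at most $2Dr$.

**Lower bound.** It suffices to obtain each of the $d+2$ terms of $r$ separately.

For the last term, take kernels that do not depend on the observations. We use the following classical fact. In sufficiently large dimension, a randomized first-order method that finds, with probability $2/3$, an $\varepsilon$-minimizer of every convex $G$-Lipschitz function on a ball of radius $D$ needs $\Omega(G^2D^2/\varepsilon^2)$ oracle calls (Nemirovski and Yudin, 1983; see Garg et al., 2021, for this randomized form). Markov's inequality then gives an expected excess risk $\Omega(DG/\sqrt T)$.

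For the other terms, fix $k$ with $\sigma_k>0$. Say that a $k$-subset of the sample is *exposed* if it lies in a queried tuple. An exposed subset was entirely in the buffer when its last element was read. Hence at most $Q=nm^{k-1}$ subsets are exposed. For $k=d$, we may also take $Q=B$. We prove a lower bound of order $D\sigma_k/\sqrt Q$.

Let $X=(\ell,\epsilon)$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$. Draw independent standard Gaussian variables $W_S$, indexed by the $k$-subsets $S$ of $\{1,\dots,N\}$, and an independent uniform sign $\omega$. Put
$$\xi(x_1,\dots,x_k)=\epsilon_1\cdots\epsilon_k\,W_{\{\ell_1,\dots,\ell_k\}}$$
when the labels $\ell_i$ are distinct, and $\xi=0$ otherwise. With $a=\sigma_k/2$ and $\mu=a/(2\sqrt Q)$, define
$$H(\theta;x_1,\dots,x_d)=\theta\,\binom dk^{-1}\sum_{J\subset\{1,\dots,d\},\,|J|=k}\big(\omega\mu+a\,\xi(x_J)\big),\qquad\Theta=[-D,D],\quad\theta_0=0.$$

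For fixed $(W,\omega)$, averaging over the signs $\epsilon_i$ shows that $L(\theta)=\omega\mu\theta$, and that $\zeta_j=0$ for $j<k$. As $N\to\infty$, the event $\mathbb E[\xi^2\mid W]\le2$ has probability tending to one. On this event, $\zeta_d\le2a^2\le\sigma_k^2$ and $\mathbb E|\nabla H|^2\le\mu^2+2a^2\le G^2$. The problem then belongs to the class.

With probability tending to one, the $n$ sampled labels are distinct. Given such a sample and $\omega$, the variables $Y_J=\omega\mu+a\xi(X_J)$, indexed by the $k$-subsets of the sample, are i.i.d. with law $\mathcal N(\omega\mu,a^2)$. The answers of the oracle are functions of the exposed $Y_J$.

By the chain rule, the Kullback–Leibler divergence between the transcripts under $\omega=1$ and $\omega=-1$ is at most $2Q\mu^2/a^2=1/2$. Pinsker's inequality shows that $\omega\widehat\theta\ge0$ with probability at least $1/4$. In that case $\mathcal E(\widehat\theta)\ge\mu D$. Since $\mathcal E\le2\mu D$ everywhere, the exceptional events contribute $o(\mu D)$. For large $N$, some problem in the class therefore has
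$$\mathbb E\,\mathcal E(\widehat\theta)\ge\frac{\mu D}{5}=\frac{D\sigma_k}{20\sqrt Q}.\qquad∎$$

## Appendix F. Proof of Theorem 3

**Upper bound.** Let $\varepsilon=C(n^{-1/(2-\alpha)}+B^{-1/2})$, with $C\ge1$ to be chosen, and let $R=\lceil\log_2\log_2(4+\min\{n,B\})\rceil$. If $\min\{n/d,B\}<2R$, then $\min\{n,B\}$ is bounded in terms of $d$, and it suffices to return $\theta_0$.

Otherwise, split $n$ and $B$ by (4). At stage $j$, use one estimate $\widetilde U_{n_j,B_j}$ and $T_j=B_j$ steps. By (1) and Assumption 2, we can take the concave nondecreasing function
$$V_j(t)=C_d\Big(\frac{c\,t^\alpha}{n_j}+\frac1{n_j^2}\Big)+\frac1{B_j}.$$
Each of $\varepsilon^\alpha/n$, $1/n^2$ and $1/B$ is at most $\varepsilon^2/C$. Hence
$$V_j(\varepsilon)+1/T_j\le C_d\,c\,4^j\varepsilon^2/C.$$
For $C$ large enough in terms of $c$ and $d$, condition (3) holds with $\gamma=1$, $y=1/2$ and $\nu=\varepsilon/96$. Since $2^{2^R}\ge\min\{n,B\}\ge1/\varepsilon$, Proposition 1 bounds the excess risk by $3\varepsilon$.

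**Lower bound.** The construction of Appendix E with $k=d\ge2$, $\sigma_d=1$ and $Q=B$ has $\zeta_1\equiv0$. It gives the term $B^{-1/2}$.

For the other term, put $p=2/(2-\alpha)\in[1,2]$ and $h=(2n)^{-1/2}$. Let $X$ be uniform on $\{1,\dots,2n\}$, and draw $\omega$ uniformly in $\{\pm1\}^{2n}$. On $\Theta=[-h,h]^{2n}$, with $\theta_0=0$, define
$$H(\theta;x_1,\dots,x_d)=\frac1d\sum_{i=1}^d\psi(\omega_{x_i}\theta_{x_i}),\qquad\psi(u)=\frac{(h-u)^p}{4}.$$
The kernel is $1$-Lipschitz, and the risk vanishes at $\theta^*=h\omega$, which has norm one. Since $2p-2=p\alpha$, Jensen's inequality gives
$$\zeta_1(\theta)\le\mathbb E\,\psi'(\omega_X\theta_X)^2\le\tfrac14\,\mathbb E(h-\omega_X\theta_X)^{p\alpha}\le\tfrac14(4\mathcal E(\theta))^\alpha\le\mathcal E(\theta)^\alpha.$$

At least half of the values $x$ are absent from the sample. For each of them, $\omega_x$ is independent of $\widehat\theta$ given the sample, so the conditional mean of $\psi(\omega_x\widehat\theta_x)$ is at least $\psi(0)$ by convexity. The average excess risk is therefore at least $h^p/8=(2n)^{-1/(2-\alpha)}/8$. ∎

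## Appendix G. Proof of Theorem 4

Write $\widehat\theta=-\sum_{t\le T}a_t\,\widetilde g_t(\theta_{t-1})$, where the coefficients $a_t\ge0$ are deterministic. Put $t_0=\lceil n\log(5n)\rceil$ and $A=\sum_{t>t_0}a_t$. For a maximum of affine functions, we select the gradient of the first maximal entry.

**Case $A\le T^{1/4}$.** Let $q=\lceil2t_0+16A^2\rceil$, and take the deterministic kernel
$$H(\theta)=\max\{\theta^{(1)},\dots,\theta^{(q)},-q^{-1/2}\}.$$
Its minimum $-q^{-1/2}$ is attained at a unit vector. Every step changes at most one coordinate, so at least $q/2$ coordinates are untouched during the first $t_0$ steps. Their sum in $\widehat\theta$ is at least $-A$. One of them is thus at least $-2A/q\ge-1/(2\sqrt q)$. Therefore $\mathcal E(\widehat\theta)\ge1/(2\sqrt q)$, which proves the claim.

**Case $A>T^{1/4}$.** Here $T>t_0$. Let $X$ be uniform on $\{\pm1\}^N$. For a pair $(x,x')$, set $z_k=\mathbb I\{x_k\ne x'_k\}$. For $\theta=(y,u,w)\in\mathbb R^{t_0}\times\mathbb R^N\times\mathbb R^N$, define
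$$3H(\theta;x,x')=\max\Big\{y_1,\dots,y_{t_0},\frac{u_1+w_1}2,\dots,\frac{u_N+w_N}2,0\Big\}+\frac1{\sqrt N}\sum_{k}z_k\max\{u_k,0\}+\Big(\sum_{k}z_kw_k^2\Big)^{1/2}.$$
The last summand is given the subgradient zero wherever it vanishes.

The kernel is convex, nonnegative and $1$-Lipschitz, and it vanishes at the origin. Given $x$, the vector $z$ is uniform on $\{0,1\}^N$, so $\zeta_1\equiv0$. Jensen's inequality gives $\mathcal E(\theta)\ge\|w\|/6$.

Call an index $k$ *blind* if all $n$ observations have the same $k$-th coordinate. For $N$ large, there are at least $T$ blind indices with probability at least $3/4$. By a union bound over cuts, the pairs drawn in the first $t_0$ steps fail to connect the sample with probability at most
$$\sum_{1\le j\le n/2}\binom nj e^{-jt_0/n}\le\sum_{j\ge1}5^{-j}=\frac14.$$
We work on the event, of probability at least $1/2$, that there are at least $T$ blind indices and that the sample is connected.

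During the first $t_0$ steps, the first summand selects $y_1,\dots,y_{t_0}$ in turn and makes them negative. Meanwhile, the second summand makes $u_k$ negative as soon as a drawn pair has $z_k=1$. By connectedness, at time $t_0$ we have $u_k=0$ for blind $k$ and $u_k<0$ for all other $k$. We also have $w=0$.

At each later step $t$, the first summand selects a new blind index $k$ and sets $u_k=w_k=-\eta_t/6$. These values never change afterwards. Indeed, $w$ is supported on blind indices, so the last summand vanishes on every pair of the sample, and an unused blind index is always available for the maximum.

The component $\widehat w$ of the output therefore satisfies
$$\|\widehat w\|=\frac16\Big(\sum_{t>t_0}a_t^2\Big)^{1/2}\ge\frac{A}{6\sqrt T}\ge\frac{T^{-1/4}}{6}.$$
Hence $\mathbb E\,\mathcal E(\widehat\theta)\ge T^{-1/4}/72$. ∎

For any blind index $k$, the point $(0,0,-e_k)$ minimizes the complete $U$-statistic and has excess risk $1/6$. This gives the first row of Table 1, a pairwise version of the example of Shalev-Shwartz et al. (2009).
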